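# Polynomial-Time Convergence of Self-Play Evolution Strategies for Convex–Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies sample candidates from a Gaussian distribution, rank them, and move the mean and covariance toward the better ones. In self-play, candidates are ranked by games against other samples from the same distribution, so there is no fixed objective and the search may cycle. When such coevolution finds an equilibrium efficiently is a long-standing question. We answer it for convex–concave games. We show that the rank-$\mu$ covariance update, with candidates ranked by their worst loss and a weight decay of the order of the target accuracy, reaches relative duality gap $\alpha$ after $\widetilde O(d^3\log^4(1/\alpha))$ games in dimension $d$. The guarantee is for the last iterate and needs neither smoothness nor strong convexity. The analysis also allows adversarial errors in the payoffs. As a consequence, approximately convex functions can be minimized with $\widetilde O(d^3)$ evaluations, at an error level that is optimal up to logarithmic factors.

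## 1 Introduction

Self-play is a way to learn when performance can only be measured against an opponent. Its evolutionary form, competitive coevolution, has been used to design sorting networks [1] and to train neural networks for board games [2]. For continuous parameters, the standard evolutionary method is the covariance matrix adaptation evolution strategy (CMA-ES). Its rank-$\mu$ update [3] is a natural gradient step on the family of Gaussian distributions [4].

The theory of covariance adaptation has concentrated on a fixed objective. Idealized updates have been analyzed on convex quadratics [5], [6], and Markov chain methods give asymptotic linear convergence on certain scaling-invariant functions (see [7]). In a game, the objective changes with the population, and the relation "beats" can be cyclic. Cycling and stagnation are well documented, and a theory of when coevolution is efficient has been posed as an open challenge [8], [9].

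Polynomial runtime bounds are known for particular discrete games [9], [10]. In continuous spaces, the closest result is that of Akimoto, Miyauchi and Maki [11], who call an evolution strategy as an approximate best-response oracle. They assume a smooth, strongly convex–concave payoff, and their rate worsens polynomially as the interaction between the players grows relative to the curvature. Ranking by approximate worst cases was proposed to remove these limitations, with empirical support [12].

Outside evolutionary computation, regularized learning dynamics cycle in zero-sum games [13], and the last iterate of the extragradient method converges at a polynomial rate in smooth ones [14]. Cutting-plane methods reach high accuracy with $\widetilde O(d)$ subgradients [15], which can be computed from very accurate function values [16]. Inexact values are harder to use, even for minimization. With errors of order $\epsilon/d$, simulated annealing finds an $\epsilon$-minimizer of a convex function in $\widetilde O(d^{4.5})$ evaluations [17], and a quantum algorithm needs $\widetilde O(d^3)$ [18]. At high accuracy, errors that are larger by logarithmic factors make the problem intractable [19].

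We prove that a self-play version of the rank-$\mu$ update solves every convex–concave game of at most quadratic growth, given a bound on the norm of an equilibrium. The number of games is cubic in the dimension and polylogarithmic in the accuracy. Two candidates and one opponent per generation suffice, with no averaging of iterates and no best-response computation. To our knowledge, this is the first such guarantee for a coevolutionary algorithm. With exact payoffs, we do not claim to use fewer evaluations than cutting-plane methods. With inexact values, the same theorem lowers the exponent of [17] from $4.5$ to $3$, at the price of logarithmic factors in the tolerated error.

Several ideas come from bandit convex optimization. Lattimore and György [20] obtain a cubic bound under zero-mean noise by updating a covariance more slowly than the mean and tracking the Mahalanobis distance to the minimizer. Our potential is modeled on their argument. Contracting samples toward a comparator underlies the kernel of [21], and Lee and Valiant [22] study the logarithm of an objective under Gaussian dilations. These methods use function values. Here we show that the rank weights produced by self-play are monotone along rays to the equilibrium, and that the symmetry of the game forces them to make progress.

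Section 2 states the problem and Section 3 the algorithm. Section 4 contains the guarantees, Section 5 gives examples, and Section 6 lists what remains open.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf{tr}$ for the trace, and $a^+=\max\{a,0\}$. Throughout, $Z\sim\mathcal N(0,I_d)$ and $S(z)=\|z\|^2-d$. For a function $P$, let $\|P\|_2^2=\mathbb E[P(Z)^2]$. The notation $\widetilde O$ hides logarithmic factors.

## 2 Problem statement

Consider a symmetric zero-sum game with strategies in $\mathbb R^d$, in which $x$ loses the amount $B(x,x')$ to $x'$. We call $B$ a *convex game* if it is continuous, convex in $x$, and satisfies $B(x,x')=-B(x',x)$. An *equilibrium* is a point $x_*$ with $B(x_*,x)\le0$ for all $x$. We assume that one exists with $\|x_*\|\le R$, where $R$ is known.

Every convex–concave problem $\min_u\max_v f(u,v)$ has this form. Let each individual $x=(u,v)$ carry a strategy for both roles, and put $B(x,x')=f(u,v')-f(u',v)$. The equilibria are then the saddle points of $f$. Minimizing a convex function $h$ is the case $B(x,x')=h(x)-h(x')$.

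We measure a strategy by its *deficit* and its *gap*:

$$\Gamma(x)=B(x,x_*)\ge0,\qquad \mathrm{Gap}_B(x)=\max_{\|x'\|\le2R}B(x,x').$$

For minimization, the two coincide. In general the gap is the stronger criterion, and it is our goal.

We first bound the deficit at a level $\epsilon>0$, under two assumptions. Let $\langle x\rangle=1+\|x-x_*\|/R$.

**Assumption 1.** There are $k\in\{1,2\}$ and $\kappa\ge1$ such that, for all $x,x'$,

$$|B(x,x')|\le\kappa\epsilon\max\{\langle x\rangle,\langle x'\rangle\}^k,\qquad \Gamma(x)>\epsilon\ \Longrightarrow\ \Gamma(x)\ge\epsilon\langle x\rangle^k/\kappa .$$

Only $\log\kappa$ enters the bounds. For this reason, a very small weight decay will be enough to enforce the second condition.

**Assumption 2.** A game between $x$ and $x'$ returns $\widetilde B(x,x')$, where $\widetilde B$ is measurable and

$$|\widetilde B(x,x')-B(x,x')|\le\delta\left(\epsilon+B(x,x')^++\Gamma(x')\right).$$

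In particular, arbitrary errors of size $\delta\epsilon$ are allowed. The function $\widetilde B$ need not be convex, continuous or antisymmetric.

## 3 Self-Play Algorithm

The algorithm maintains a distribution $\mathcal N(m_t,C_t)$. In each generation, it draws $K\ge1$ opponents $o_1,\dots,o_K$ and $N\ge2$ candidates $x_1,\dots,x_N$ from this distribution. A candidate is scored by its worst loss,

$$\widetilde F(x)=\max_{1\le j\le K}\widetilde B(x,o_j)^+. \tag{1}$$

This is the classical worst-case fitness of coevolution [23], with a draw against oneself counted among the games. Thus all undefeated candidates tie.

The weights decrease linearly with rank and sum to one:

$$w_i=\binom N2^{-1}\sum_{j\ne i}\Big(\mathbf 1\{\widetilde F(x_i)<\widetilde F(x_j)\}+\tfrac12\mathbf 1\{\widetilde F(x_i)=\widetilde F(x_j)\}\Big). \tag{2}$$

The rank-$\mu$ update, with learning rates $\eta$ and $\eta\lambda$, is

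$$m_{t+1}=m_t+\eta\sum_iw_i(x_i-m_t),\qquad C_{t+1}=(1-\eta\lambda)C_t+\eta\lambda\sum_iw_i(x_i-m_t)(x_i-m_t)^\top. \tag{3}$$

> **Algorithm 1: Self-play with covariance adaptation**
>
> 1. Set $m_0=0$ and $C_0=R^2I_d$.
> 2. For $t=0,1,2,\dots$:
>    - Draw $o_1,\dots,o_K,x_1,\dots,x_N$ independently from $\mathcal N(m_t,C_t)$.
>    - Play every candidate against every opponent.
>    - Compute the weights by (1) and (2).
>    - Compute $m_{t+1}$ and $C_{t+1}$ by (3).

The parameters depend on a number $L\ge\log(8dK\kappa)$ and a sufficiently large absolute constant $A$:

$$\Lambda=AdL,\quad \ell=A\log(dL),\quad \gamma=\frac1{AL},\quad \lambda=\frac1{A\ell^2\Lambda},\quad \eta=\frac\gamma A\min\Big\{1,\frac Nd\Big\}.$$

We also put

$$\bar\rho=3\sqrt A\,\ell\Lambda,\qquad T=\Big\lceil\frac{\Lambda}{\eta\lambda\gamma}\Big\rceil=O\Big(\big(1+\tfrac dN\big)\,d^2L^4\log^2(dL)\Big).$$

For $K=O(1)$ and $N=O(d)$, the first $T$ generations use $O(d^3L^4\log^2(dL))$ games.

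## 4 Analysis of Algorithm 1

Theorem 1 shows that the algorithm samples a strategy with small deficit, and that it keeps the equilibrium within reach until then. Corollary 1 applies this to approximately convex functions. Theorem 2 then bounds the gap of the last iterate in general games.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\delta\le\lambda/8$. With probability at least $0.95$, there is a generation $\sigma<T$ such that*

1. *some opponent $o$ of generation $\sigma$ has $\Gamma(o)\le\epsilon$, and*
2. *$\|C_t^{-1/2}(x_*-m_t)\|\le\bar\rho$ for all $t\le\sigma$.*

**Proof.** We use Lemma 1, which is stated after the proof. Constants hidden by $O(\cdot)$ in this proof do not depend on $A$. Since $dL\ge2$, for large $A$ we have

$$\lambda\ell\bar\rho=3A^{-1/2},\qquad \lambda d\le\gamma/A,\qquad \sqrt{2d}\,\bar\rho\,e^{-\ell}\le\gamma/A. \tag{4}$$

We also use a consequence of Gaussian hypercontractivity [24]. There is an absolute $\beta\in(0,1/4]$ such that

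$$\mathbb E\,e^{2\beta|P(Z)|}\le2\quad\text{for every polynomial $P$ of degree at most $2$ with }\|P\|_2\le1. \tag{5}$$

*The potential.* Let $r=R/(5\kappa^2)$. Write $\operatorname{avg}$ for the average over the $2d$ points $p=x_*\pm re_j$, where $e_1,\dots,e_d$ is the standard basis. For a state $(m,C)$, define

$$y_p=C^{-1/2}(p-m),\qquad y_*=C^{-1/2}(x_*-m),\qquad V=\operatorname{avg}\|y_p\|^2=\|y_*\|^2+\frac{r^2}d\mathbf{tr}(C^{-1}).$$

Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $\lambda r^2C^{-1}/(2d)$, and set

$$\Psi=\frac\lambda2\|y_*\|^2+\sum_{j=1}^d(\nu_j-1-\log\nu_j)=\frac\lambda2V+\log\det C+\text{constant}. \tag{6}$$

Then $\Psi\ge0$. Initially, $\Psi_0\le1+d\log(50d\kappa^4/\lambda)=O(dL\log A)$, so $\Psi_0+1\le\Lambda/20$.

The inequality $\nu\le2(\nu-1-\log\nu)+2$ gives $\lambda V/2\le2\Psi+2d$. Hence

$$\Psi\le\Lambda\quad\Longrightarrow\quad V+2d\le8\Lambda/\lambda+2d\le\bar\rho^2. \tag{7}$$

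Fix a state with $\Psi\le\Lambda$, and let $\Psi'$ be the potential after one generation. Let $\mathcal O$ be the event that all opponents in this generation have $\Gamma(o_j)>\epsilon$. Our main task is to prove

$$\mathbb E\big[(\Psi'-\Psi)\mathbf 1_{\mathcal O}\big]\le\mathbb P(\mathcal O^c)-\eta\lambda\gamma. \tag{8}$$

Condition on opponents for which $\mathcal O$ holds, and denote this conditioning by $\mathbb E_o$ and $\mathbb P_o$. We regard functions of $x=m+C^{1/2}z$ as functions of $z$. Define

$$\omega(u)=\mathbb P_o(\widetilde F(Z)>u)+\mathbb P_o(\widetilde F(Z)\ge u),\qquad \widetilde W(z)=\omega(\widetilde F(z)),$$

$$q(z)=y_*^\top z-S(z)+\frac\lambda2\operatorname{avg}\big((y_p^\top z)^2-\|y_p\|^2\big).$$

The function $\omega$ is nonincreasing and takes values in $[0,2]$. A direct calculation, given in the Appendix, shows that

$$\mathbb E_o[\Psi'-\Psi]\le-\eta\lambda\Big(\mathbb E_o[\widetilde W(Z)q(Z)]-16\gamma/A\Big). \tag{9}$$

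*The exact scores give monotone weights.* Let $F(x)=\max_jB(x,o_j)^+$ and $W=\omega\circ F$. Each reference point $p$ equals $(1-r/R)x_*+(r/R)p'$ for some $p'$ with $\langle p'\rangle=2$. Convexity and Assumption 1 give

$$B(p,o_j)\le-\frac45\Gamma(o_j)+\frac{1}{5\kappa^2}\cdot4\kappa\epsilon\langle o_j\rangle^k\le0.$$

So $F$ is convex, nonnegative, and zero at $x_*$ and at every $p$. It cannot increase when its argument moves toward any of these points. Therefore, Lemma 1 applies to $W$ with $y=y_*$ and with every $y=y_p$.

The function $D(y)=\mathbb E_o[W(Z)(y^\top Z-S(Z))]$ is affine in $y$ and nonnegative at every $y_p$. These points are symmetric about $y_*$, so $D(y_p)\le2D$, where $D=D(y_*)\ge0$.

By (7), the numbers $\rho_p=(\|y_p\|^2+2d)^{1/2}$ satisfy $\operatorname{avg}\rho_p\le\bar\rho$ and $\rho_p\le\sqrt{2d}\,\bar\rho$. Lemma 1(a) and (4) now yield

$$\mathbb E_o[W(Z)q(Z)]\ge D-c_1\lambda\ell\bar\rho\,(D+\gamma)-3\lambda d\ge D-O(A^{-1/2})(D+\gamma). \tag{10}$$

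*The errors are smaller than a short contraction.* Let $\tau_vx=x_*+e^{-v}(x-x_*)$. In the variable $z$, this is the map of Lemma 1 with $y=y_*$. For $v\ge0$, convexity gives

$$B(\tau_vx,o_j)+\Gamma(o_j)\le e^{-v}\big(B(x,o_j)+\Gamma(o_j)\big). \tag{11}$$

We claim that

$$F(\tau_\lambda x)\le\widetilde F(x)\le F(\tau_{-\lambda}x). \tag{12}$$

Fix $j$, and write $b=B(x,o_j)$, $a_j=\Gamma(o_j)>\epsilon$ and $\theta=1-e^{-\lambda}\ge4\delta$. The error in this game is at most $\delta(b^++2a_j)$.

If $b\ge-a_j/2$, the error is at most $\theta(b+a_j)$. Applying (11) at $x$ and at $\tau_{-\lambda}x$ gives

$$B(\tau_\lambda x,o_j)\le b-\theta(b+a_j)\le\widetilde B(x,o_j)\le b+\theta(b+a_j)\le B(\tau_{-\lambda}x,o_j).$$

If $b<-a_j/2$, both $B(\tau_\lambda x,o_j)$ and $\widetilde B(x,o_j)$ are negative. Taking positive parts and maximizing over $j$ proves (12).

Thus both $W$ and $\widetilde W$ lie between $W\circ\tau_{-\lambda}$ and $W\circ\tau_\lambda$. Put $J(v)=\mathbb E_o[W(\tau_vZ)]$. By Lemma 1(b) and (4),

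$$J'(v)\le c_1(D+\gamma)\quad\text{for }|v|\le2\lambda. \tag{13}$$

It follows that $\mathbb E_o|\widetilde W(Z)-W(Z)|\le2c_1\lambda(D+\gamma)$.

Moreover, $\|q\|_2\le\bar\rho+\lambda V\le2\bar\rho$. Apply the inequality $u\le\ell+e^{u-\ell}$ to $u=\beta|q|/(2\bar\rho)$, and use (4) and (5):

$$\mathbb E_o\big|(\widetilde W-W)(Z)\,q(Z)\big|\le\frac{2\bar\rho}\beta\Big(2c_1\lambda\ell(D+\gamma)+4e^{-\ell}\Big)=O(A^{-1/2})(D+\gamma).$$

Combining this with (9) and (10), for large $A$ we obtain

$$\mathbb E_o[\Psi'-\Psi]\le-\eta\lambda\Big(D-\frac{D+\gamma}2\Big)=-\frac{\eta\lambda}2(D-\gamma). \tag{14}$$

*Self-play forces progress.* We now bound $D$ from below. Let $a=\min_j\Gamma(o_j)$, and measure scores on the scale $u(F)=\log(1+F/a)$. By (11), applying $\tau_\lambda$ lowers $u(F)$ by at least $\lambda$ or brings it to zero. So, with $U=u(\widetilde F(Z))$, (12) gives

$$u(F(\tau_{2\lambda}Z))\le(U-\lambda)^+,\qquad u(F(\tau_{-\lambda}Z))\ge U.$$

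Let $U'$ be a conditionally independent copy of $U$. The definition of $\omega$ implies

$$J(2\lambda)-J(-\lambda)\ge\mathbb P_o\big((U-\lambda)^+<U'\le U\big).$$

For $\Delta\ge1$, put $\pi_o=\mathbb P_o(0<U\le\Delta)$. Cover $(0,\Delta]$ by at most $2\Delta/\lambda$ intervals of the form $((i-1)\lambda,i\lambda]$. By Cauchy–Schwarz, $U$ and $U'$ fall in the same interval with probability at least $\lambda\pi_o^2/(2\Delta)$. By symmetry, at least half of this probability has $U'\le U$. Together with (13), this gives

$$D+\gamma\ge\frac{\pi_o^2}{12c_1\Delta}. \tag{15}$$

It remains to average over the opponents. In the Appendix, we find a deterministic $\Delta=O(L)$ with

$$\mathbb P(\mathcal O\cap\{U>\Delta\})\le1/16. \tag{16}$$

By (11) and (12), the condition $B(\tau_{2\lambda}Z,o_1)\ge0$ implies $F(\tau_\lambda Z)>0$, and hence $U>0$. The total variation bound in Lemma 1(b) therefore gives

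$$\mathbb P_o(U>0)\ge\mathbb P_o\big(B(Z,o_1)\ge0\big)-1/16.$$

Without conditioning, a candidate and an opponent are exchangeable. Since $B$ is antisymmetric, $\mathbb P(B(Z,o_1)\ge0)\ge1/2$. Consequently,

$$\mathbb E[\pi_o\mathbf 1_{\mathcal O}]\ge3/8-\mathbb P(\mathcal O^c).$$

If $\mathbb P(\mathcal O^c)\le1/8$, then (15) and Jensen's inequality give

$$\mathbb E[(D+\gamma)\mathbf 1_{\mathcal O}]\ge\frac1{192c_1\Delta}\ge4\gamma$$

for large $A$, and (14) implies (8). If $\mathbb P(\mathcal O^c)>1/8$, then (14) and $D\ge0$ bound the left side of (8) by $\eta\lambda\gamma/2\le1/8-\eta\lambda\gamma$. So (8) holds in both cases.

*Stopping.* Let $\sigma$ be the first $t$ such that $t=T$, or $\Psi_t>\Lambda$, or $\mathcal O$ fails in generation $t$. For $t<T$, the event $\{\sigma\ge t,\ \Psi_t\le\Lambda\}$ is determined before generation $t$ is drawn. Apply (8) on this event and sum over $t$. The increments telescope to $\Psi_\sigma-\Psi_0$, and at most one failure of $\mathcal O$ is counted. Hence

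$$\mathbb E[\Psi_\sigma+\eta\lambda\gamma\sigma]\le\Psi_0+1\le\Lambda/20.$$

By Markov's inequality, with probability at least $0.95$ we have both $\Psi_\sigma<\Lambda$ and $\sigma<T$. In that case $\mathcal O$ fails in generation $\sigma$, which is the first assertion. The second follows from (7). $\square$

The proof of the lemma used above is in the Appendix.

**Lemma 1.** *Let $y\in\mathbb R^d$, $\rho^2=\|y\|^2+2d$ and $\tau_vz=y+e^{-v}(z-y)$. Let $W:\mathbb R^d\to[0,2]$ be measurable, with $W\circ\tau_v\ge W$ for all $v\ge0$. Then*

$$D(y)=\mathbb E[W(Z)(y^\top Z-S(Z))]\ge0.$$

*Moreover, there is an absolute constant $c_1$ such that the following hold for every $\ell\ge1$, with $\bar D=D(y)+\rho e^{-\ell}$.*

*(a) $\mathbb E\big[W(Z)\big((y^\top Z)^2-\|y\|^2\big)\big]\ge-c_1\ell\rho\bar D-5d$.*

*(b) If $|v|\le1/(c_1\ell\rho)$, then $J(v)=\mathbb E[W(\tau_vZ)]$ satisfies $J'(v)\le c_1\bar D$, and the laws of $Z$ and $\tau_vZ$ are within total variation distance $c_1|v|\rho$.*

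In Theorem 1, the tolerated error is proportional to $\lambda$, the ratio of the two learning rates. This ratio is $1/d$ up to logarithmic factors. For minimization, we obtain the following result, which is also proved in the Appendix.

**Corollary 1.** *Let $\mathcal X$ be a compact convex set, given by a membership oracle, that lies between the balls of radii $r_0$ and $R$ about the origin. Let $h:\mathcal X\to[0,1]$ be convex, let $0<\epsilon\le1/2$, and put $L=\log(48dR/(r_0\epsilon^2))$. Suppose that we can evaluate a measurable $\widetilde h$ with*

$$|\widetilde h-h|\le\frac{\lambda\epsilon}{32}=\Theta\Big(\frac{\epsilon}{dL\log^2(dL)}\Big).$$

*Then Algorithm 1 with $K=1$ and $N=2$, applied to a game built from $\widetilde h$, yields with probability at least $0.95$ a point $x\in\mathcal X$ with $h(x)\le\inf h+3\epsilon$. It uses $O(d^3L^4\log^2(dL))$ evaluations, and $O(L)$ membership queries per evaluation.*

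We now turn to the gap in general games. The output is the current mean, and the stopping rule looks only at the covariance.

**Theorem 2.** *Let $B_0$ be a convex game with an equilibrium of norm at most $R$, and suppose that*

$$|B_0(x,x')|\le G\big(1+\|x\|^2/R^2+\|x'\|^2/R^2\big).$$

*For $\alpha\in(0,1]$, let $L=A'\log(2dK/\alpha)$, where $A'$ is a sufficiently large absolute constant. Run Algorithm 1 on*

$$B(x,x')=B_0(x,x')+\mu\big(\|x\|^2-\|x'\|^2\big),\qquad \mu=\frac{\alpha G}{8R^2},$$

*and stop at the first $t$ with $\mathbf{tr}(C_t)\le(\alpha R/(18\bar\rho))^2$. With probability at least $0.9$, the algorithm stops at some $t<T$, and*

$$\mathrm{Gap}_{B_0}(m_t)\le\alpha G.$$

The weight decay makes the equilibrium strictly better than every other strategy. It does not set the speed of convergence, since $\mu$ enters only through a logarithm. The speed comes from (15): a candidate fails to beat its opponent at least half of the time, and ranking these losses contracts the population toward the equilibrium.

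**Proof.** Let $x_0$ be the given equilibrium of $B_0$. By the minimax theorem and antisymmetry, the ball of radius $2R$ contains a point $x_*$ with $B(x_*,x)\le0$ for all $x$ in that ball. Taking $x=x_0$ and using $B_0(x_*,x_0)\ge0$ gives $\|x_*\|\le\|x_0\|\le R$.

So $x_*$ is an interior minimizer of the convex function $B(\cdot,x_*)$, and hence a global one. It is therefore an equilibrium of $B$, and strong convexity gives

$$\Gamma(x)\ge\mu\|x-x_*\|^2. \tag{17}$$

Put $\zeta=e^{-L/4}$ and $\epsilon=\mu R^2\zeta^2$. Since $\|x\|\le R\langle x\rangle$, we have $|B(x,x')|\le4G\max\{\langle x\rangle,\langle x'\rangle\}^2$. If $\Gamma(x)>\epsilon$, then (17) gives $\Gamma(x)\ge\epsilon\langle x\rangle^2/4$. Thus Assumption 1 holds with $k=2$ and $\kappa=32/(\alpha\zeta^2)$. For $A'\ge16$,

$$\log(8dK\kappa)=\log(256dK/\alpha)+L/2\le L,$$

so Theorem 1 applies to the run continued without stopping.

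Consider a generation in which the stopping condition fails. Some coordinate then has standard deviation at least $\alpha R/(18\bar\rho\sqrt d)$. By (17), an opponent with $\Gamma(o)\le\epsilon$ lies within $\zeta R$ of $x_*$, which has probability at most $18\sqrt d\,\bar\rho\zeta/\alpha$. The probability that this happens in any such generation before $T$ is at most

$$18KT\sqrt d\,\bar\rho\,e^{-L/4}/\alpha.$$

Both $T$ and $\bar\rho$ are bounded by fixed polynomials in $d$ and $L$, so this is at most $0.05$ for large $A'$.

Hence, with probability at least $0.9$, the conclusions of Theorem 1 hold and the stopping condition is satisfied in generation $\sigma$. The algorithm then stops at some $t\le\sigma<T$, and

$$\|m_t-x_*\|\le\bar\rho\sqrt{\mathbf{tr}(C_t)}\le\alpha R/18.$$

Write $m_t=(1-\alpha/18)x_*+(\alpha/18)x''$, where $\|x''\|\le2R$. For $\|x'\|\le2R$, we have $B_0(x_*,x')\le\mu\|x'\|^2\le\alpha G/2$ and $B_0(x'',x')\le9G$. Convexity gives $B_0(m_t,x')\le\alpha G$. $\square$

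## 5 Illustrations

The first example shows the role of the positive part in (1). Take the cyclic game $B(x,x')=x_1x_2'-x_2x_1'$ with $K=1$, $m=0$ and $C=I_2$. Given the opponent, the loss is proportional to a standard normal variable $\xi$. Let $\varphi$ and $\Phi$ be its density and distribution function.

Ranking by the signed loss gives $W=2(1-\Phi(\xi))$, so $D=\mathbb E[W(1-\xi^2)]=0$ and selection does not contract the population. With (1), the weight is constant on $\{\xi\le0\}$, and

$$D=\int_0^\infty2(1-\Phi(\xi))(1-\xi^2)\varphi(\xi)\,d\xi=\frac1{2\pi}.$$

The second example covers constrained bilinear games, including all matrix games. Let $Q$ be antisymmetric, and let $\mathcal X$ be a closed convex subset of the ball of radius $R$. Define

$$B_0(x,x')=x^\top Qx'+\|Q\|R\,\big(\operatorname{dist}(x,\mathcal X)-\operatorname{dist}(x',\mathcal X)\big).$$

An equilibrium of $x^\top Qx'$ on $\mathcal X$ is an equilibrium of $B_0$, and Theorem 2 applies with $G=\|Q\|R^2$. The projection $\bar m$ of the output onto $\mathcal X$ satisfies $\bar m^\top Qx'\le B_0(m_t,x')\le\alpha G$ for all $x'\in\mathcal X$. No condition number of $Q$ enters the bound.

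The third example shows that the error level in Corollary 1 is nearly the largest possible. It is a short version of the lower bound of Risteski and Li [19]. Given a budget of $n$ evaluations, suppose that $a^2=2\log(4n+4)/d\le1/8$. For a unit vector $u$, define on the ball of radius $1/a$ the convex function

$$h_u(x)=\max\Big\{1-a\,u^\top x,\ \min_{s\ge0}\big(\|x-su\|+as\big)\Big\}.$$

It satisfies $h_u(u/(2a))\le1/2$. On the band $|u^\top x|\le a\|x\|$, the inner minimum equals $\|x\|$, so $h_u$ is within $2a^2$ of $\max\{1,\|x\|\}$. Let the oracle return the latter value on the band and $h_u$ elsewhere.

Run any algorithm on $\max\{1,\|x\|\}$, and draw $u$ uniformly. A fixed point misses the band with probability at most $2e^{-da^2/2}$. So, with probability at least $1/2$, all $n$ queries and the output lie in the band. The run on the actual oracle is then identical, and its output is at least $1/4$ from optimal.

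Multiplying by $a$ puts the function in $[0,1]$ and preserves the ratio of error to accuracy, which is $8a^2=O(\log(2n)/d)$.

## 6 Concluding remarks

Ranking candidates by their worst loss against their own population is enough for covariance adaptation to solve convex–concave games in polynomial time. The last iterate converges at a cost polylogarithmic in the accuracy. In the special case of minimization, the method tolerates nearly as much adversarial error as any polynomial-query algorithm can.

The analysis covers the rank-$\mu$ update with linear weights and learning rates chosen for the target accuracy. It does not cover evolution paths, separate step-size control, or two populations that are ranked separately. We do not know whether the weight decay in Theorem 2 can be removed, or whether this update needs a cubic number of games.

## References

[1] W. D. Hillis, "Co-evolving parasites improve simulated evolution as an optimization procedure," *Physica D*, 1990.

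[2] K. Chellapilla and D. B. Fogel, "Evolving neural networks to play checkers without relying on expert knowledge," *IEEE Transactions on Neural Networks*, 1999.

[3] N. Hansen, S. D. Müller, and P. Koumoutsakos, "Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES)," *Evolutionary Computation*, 2003.

[4] Y. Ollivier, L. Arnold, A. Auger, and N. Hansen, "Information-geometric optimization algorithms: A unifying picture via invariance principles," *JMLR*, 2017.

[5] Y. Akimoto, "Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions," *GECCO*, 2012.

[6] R. Kimura and Y. Akimoto, "Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces," arXiv:2606.17523, 2026.

[7] A. Gissler, "Linear convergence of evolution strategies to local minima by coupling with quadratic models," arXiv:2611.32263, 2026.

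[8] E. Popovici, A. Bucci, R. P. Wiegand, and E. D. de Jong, "Coevolutionary principles," *Handbook of Natural Computing*, 2012.

[9] P. K. Lehre, "Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function," *Algorithmica*, 2024.

[10] A. Benford and P. K. Lehre, "Runtime analysis of coevolutionary algorithms on a class of symmetric zero-sum games," *GECCO*, 2024.

[11] Y. Akimoto, Y. Miyauchi, and A. Maki, "Saddle point optimization with approximate minimization oracle and its application to robust berthing control," *ACM Transactions on Evolutionary Learning and Optimization*, 2022.

[12] A. Miyagi et al., "Covariance matrix adaptation evolutionary strategy with worst-case ranking approximation for min–max optimization and its application to berthing control tasks," *ACM Transactions on Evolutionary Learning and Optimization*, 2023.

[13] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," *SODA*, 2018.

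[14] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," *COLT*, 2020.

[15] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications," *STOC*, 2020.

[16] Y. T. Lee, A. Sidford, and S. Vempala, "Efficient convex optimization with membership oracles," *COLT*, 2018.

[17] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," *COLT*, 2015.

[18] T. Li and R. Zhang, "Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits," *NeurIPS*, 2022.

[19] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," *NeurIPS*, 2016.

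[20] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," *COLT*, 2023.

[21] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," *STOC*, 2017.

[22] J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," *FOCS*, 2016.

[23] J. W. Herrmann, "A genetic algorithm for minimax optimization problems," *Congress on Evolutionary Computation*, 1999.

[24] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[25] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 1948.

[26] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," *COLT*, 2024.

## Appendix

### Derivation of the one-generation bound (9)

Write $x_i=m+C^{1/2}z_i$, and define

$$g=\sum_iw_iz_i,\qquad M=\sum_iw_iz_iz_i^\top-I_d,\qquad H=I_d+\eta\lambda M\succeq I_d/2.$$

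The new state is $m'=m+\eta C^{1/2}g$ and $C'=C^{1/2}HC^{1/2}$. With $g_p=g+\lambda My_p$, we have $y_p-\eta g=Hy_p-\eta g_p$. Therefore,

$$(p-m')^\top C'^{-1}(p-m')=\|y_p\|^2-2\eta\,y_p^\top g-\eta\lambda\,y_p^\top My_p+\eta^2g_p^\top H^{-1}g_p.$$

Using $\log\det H\le\eta\lambda\,\mathbf{tr}(M)$ in (6), we get

$$\Psi'-\Psi\le-\eta\lambda\Big(\sum_iw_iq(z_i)-\eta\operatorname{avg}\|g_p\|^2\Big).$$

By (2), every integrable function $\psi$ satisfies $\mathbb E_o\sum_iw_i\psi(z_i)=\mathbb E_o[\widetilde W(Z)\psi(Z)]$. This handles the first term.

For the second, $g_p=\sum_iw_i\psi(z_i)$ with $\psi(z)=z+\lambda(zz^\top-I_d)y_p$, and

$$\mathbb E[\psi(Z)\psi(Z)^\top]=I_d+\lambda^2\big(\|y_p\|^2I_d+y_py_p^\top\big)\preceq\big(1+2\lambda^2\|y_p\|^2\big)I_d.$$

Cauchy–Schwarz gives $\|\mathbb E_og_p\|^2\le4(1+2\lambda^2\|y_p\|^2)$.

Further, $g_p$ is a U-statistic of order two. Its kernel is the value of $\psi$ at the better member of a pair, averaged in case of a tie, so the kernel has second moment at most $2\mathbb E\|\psi(Z)\|^2$. The variance of such a U-statistic is at most $2/N$ times that of its kernel [25]. Hence

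$$\mathbb E_o\|g_p\|^2\le4(1+d/N)\big(1+2\lambda^2\|y_p\|^2\big).$$

Since $2\lambda^2V\le1$ by (4) and (7), we have $\eta\operatorname{avg}\mathbb E_o\|g_p\|^2\le16\gamma/A$. This proves (9).

### Derivation of the range bound (16)

Let $X\sim\mathcal N(m,C)$ and $s^2=\mathbb E\|X-x_*\|^2$. For $\vartheta\in(0,1)$, Markov's inequality gives $\mathbb P(\|X-x_*\|>s/\vartheta)\le\vartheta^2$.

Some coordinate of $X-x_*$ has second moment $s_1^2\ge s^2/d$. Either its standard deviation is at least $s_1/2$, or its mean has absolute value at least $3s_1/4$. In both cases its density on $[-s_1/4,s_1/4]$ is $O(1/s_1)$. Hence $\mathbb P(\|X-x_*\|<\vartheta s)=O(\vartheta\sqrt d)$.

Take $\vartheta=1/(c_2K\sqrt d)$ with a large absolute constant $c_2$. With probability at least $15/16$, the values of $\langle\cdot\rangle$ at one candidate and the $K$ opponents are all within a factor $\vartheta^{-2}$ of each other.

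On $\mathcal O$, Assumptions 1 and 2 give $\widetilde F(X)\le2\kappa\epsilon\max\langle\cdot\rangle^k$ and $a\ge\epsilon\min\langle\cdot\rangle^k/\kappa$, where the maximum and minimum are over these $K+1$ points. So (16) holds with $\Delta=\log(1+2\kappa^2\vartheta^{-4})=O(L)$.

### Proof of Lemma 1

Let $\varphi$ be the density of $Z$. Consider linear combinations $\chi$ of polynomials and of functions $e^P$, where $P$ has degree at most two and $\|P\|_2\le\beta$. For these, $\chi\varphi$ is a Schwartz function. A change of variables gives

$$\mathbb E[W(\tau_vZ)\chi(Z)]=\int W(z)\,(\chi\varphi)(\tau_{-v}z)\,e^{dv}\,dz.$$

We may differentiate under the integral at $v=0$. The derivative is

$$\mathcal I(\chi)=\mathbb E\Big[W(Z)\Big(\chi(Z)\big(y^\top Z-S(Z)\big)+\nabla\chi(Z)^\top(Z-y)\Big)\Big]. \tag{18}$$

The functional $\mathcal I$ is linear. Because $W\circ\tau_v\ge W$ for $v\ge0$, it satisfies $\mathcal I(\chi)\ge0$ whenever $\chi\ge0$. In particular, $D(y)=\mathcal I(1)\ge0$.

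Let $P(z)=a+b^\top z+z^\top Qz-\mathbf{tr}(Q)$, with $Q$ symmetric and

$$\|P\|_2^2=a^2+\|b\|^2+2\,\mathbf{tr}(Q^2)\le1.$$

Then

$$\nabla P(z)^\top(z-y)=b^\top z+2z^\top Qz-b^\top y-2y^\top Qz.$$

Each term has $\|\cdot\|_2$-norm $O(\rho)$, since $|\mathbf{tr}(Q)|\le\sqrt d$. Also, $\|y^\top z-S\|_2=\rho$. By (5), (18) and Cauchy–Schwarz, $\mathcal I(e^{\beta P})=O(\rho)$.

For all real $u$, we have $u\le\ell+e^{u-\ell}$ and $e^{u/\ell}\le e(1+e^{u-\ell})$. Taking $u=\beta P$ and using the positivity of $\mathcal I$, we obtain

$$\mathcal I(P)\le O(\ell\bar D),\qquad \mathcal I(e^{\beta P/\ell})\le O(\bar D). \tag{19}$$

For (a), take $\xi(z)=y^\top z+S(z)$, so that $\|\xi\|_2=\rho$. Expanding the integrand of (18) gives

$$\xi\,(y^\top z-S)+(y+2z)^\top(z-y)=\big((y^\top z)^2-\|y\|^2\big)-(y^\top z-S)-(S^2-S-2d).$$

Hence

$$\mathbb E\big[W(Z)\big((y^\top Z)^2-\|y\|^2\big)\big]=\mathcal I(\xi)+D(y)+\mathbb E\big[W(Z)\big(S(Z)^2-S(Z)-2d\big)\big].$$

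The first term is at least $-O(\ell\rho\bar D)$, by (19) with $P=-\xi/\rho$. The second is nonnegative. The third is at least $-2(2d+1/4)\ge-5d$. This proves (a).

For (b), the density of $\tau_vZ$ is $e^{P_v}\varphi$, where

$$P_v(z)=e^v(e^v-1)\,y^\top z-\frac{e^{2v}-1}2S(z)-\frac{(e^v-1)^2}2\|y\|^2-\frac d2\big(e^{2v}-1-2v\big).$$

For $|v|\rho\le1$, we have $\|P_v\|_2=O(|v|\rho)$ and $-\mathbb E[P_v(Z)]=O(v^2\rho^2)$. The latter is the Kullback–Leibler divergence between the two laws, so Pinsker's inequality gives the total variation bound.

If $|v|\le1/(c_1\ell\rho)$ with $c_1$ large, then $\|P_v\|_2\le\beta/\ell$. Since $\tau_{v+v'}=\tau_{v'}\circ\tau_v$, we have $J(v+v')=\mathbb E[W(\tau_{v'}Z)e^{P_v(Z)}]$. Thus $J'(v)=\mathcal I(e^{P_v})\le O(\bar D)$ by (19). $\square$

### Proof of Corollary 1

We extend $h$ to $\mathbb R^d$ by the gauge construction of [26]. Let $\mathcal X'=(1-\epsilon)\mathcal X$, and let $x_*$ minimize $h$ on $\mathcal X'$. Convexity gives $h(x_*)\le\inf_{\mathcal X}h+\epsilon$. Define

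$$s(x)=\min\{s\ge1:x\in s\mathcal X'\},\qquad \psi(x,s)=s\,h(x/s)+\frac{s-1}\epsilon,\qquad \bar h(x)=\psi(x,s(x)).$$

The function $\psi$ is jointly convex on the convex set $\{s\ge s(x)\}$. Its one-sided derivatives in $s$ have the form $h(v)-g^\top v+1/\epsilon$, where $v=x/s$ and $g$ is a subgradient of $h$ at $v$. The subgradient inequalities at $0$ and at $v/(1-\epsilon)$ show that these derivatives lie in $[0,2/\epsilon]$. Hence $\bar h(x)=\min_{s\ge s(x)}\psi(x,s)$, and $\bar h$ is convex.

Let $B(x,x')=\bar h(x)-\bar h(x')$. Since $\bar h(x)\ge h(x/s(x))+(s(x)-1)/\epsilon$, the point $x_*$ is an equilibrium, and

$$\Gamma(x)\ge(s(x)-1)/\epsilon. \tag{20}$$

We have $\|x\|/R\le s(x)\le3(R/r_0)\langle x\rangle$ and $0\le\bar h(x)\le2s(x)/\epsilon$. If $\Gamma(x)>\epsilon$, then (20) gives $\epsilon\langle x\rangle\le\epsilon(2+s(x))\le4\Gamma(x)$. So Assumption 1 holds with $k=1$ and $\kappa=6R/(r_0\epsilon^2)$.

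Bisection with $O(L)$ membership queries finds $\hat s(x)$ with $s(x)\le\hat s(x)\le(1+\lambda\epsilon^2/128)\,s(x)$. We approximate $\bar h(x)$ by $\hat s\,\widetilde h(x/\hat s)+(\hat s-1)/\epsilon$. By the derivative bound and (20), the error is at most

$$\frac{\lambda\epsilon s(x)}{64}+\frac{\lambda\epsilon\hat s(x)}{32}\le\frac{\lambda\epsilon s(x)}{16}\le\frac\lambda{16}\big(\epsilon+\Gamma(x)\big).$$

Let $\widetilde B$ be the difference of these approximations. Since $\Gamma(x)=B(x,x')+\Gamma(x')$, Assumption 2 holds with $\delta=\lambda/8$.

By Theorem 1, with probability at least $0.95$, some opponent $o$ in the first $T$ generations has $\bar h(o)\le h(x_*)+\epsilon$. Convexity along the segment from $0$ to $o/s(o)$ then gives

$$h(o/\hat s(o))\le h(o/s(o))+\lambda\epsilon^2/128\le h(x_*)+3\epsilon/2.$$

Return the evaluated point with the smallest value of $\widetilde h$. Its value of $h$ is at most $h(x_*)+3\epsilon/2+\lambda\epsilon/16\le\inf_{\mathcal X}h+3\epsilon$. Each generation uses three evaluations, which gives the stated count. $\square$
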